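# Reaching a closed set: A counting proof of the long-run average formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete-time Markov control models with countable state and action spaces, Ávila and Junca proved the following formula. If a set $A$ is closed under a policy, then the long-run average of the reward $\mathbf 1_A$ equals the probability of reaching $A$. We prove this theorem, under the same hypotheses, with one count and one monotone limit: the $N$-step average is exactly $E(1-\tau_A/N)^+$, where $\tau_A$ is the hitting time of $A$. We then rederive its applications to domains of attraction (for a target closed under some policy), to the reach-avoid problem, and to reaching an absorbing target under a hitting constraint, including the linear program for finite models. Two of these applications need an amendment, which we state.

## 1 Introduction

A Markov decision process (MDP) models a system whose random transitions are influenced by a controller [10]. Its classical criteria are built from rewards collected one step at a time. Reachability is instead a property of the whole trajectory, so it is useful to express it through such a criterion.

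Ávila and Junca [3] did this for three problems. Let $\mathbb X$ be the state space and $\tau_C$ the hitting time of $C\subset\mathbb X$. The first problem is to describe the following sets.

**Definition 1.** For $A\subset\mathbb X$, put $\ell^\pi(x)=\liminf_{t\to\infty}P_x^\pi(X_t\in A)$. The *domain of attraction*, the *escape set* and, for $p\in(0,1]$, the *$p$-domain of attraction* are
$$\Lambda_A=\{x:\ell^\pi(x)>0\text{ for some }\pi\},\qquad \Gamma_A=\mathbb X\setminus\Lambda_A,\qquad \Lambda_{A,p}=\{x:\ell^\pi(x)\ge p\text{ for some }\pi\}.$$

The second is the reach-avoid problem for disjoint sets $A,B$ and an initial distribution $\nu$,
$$\sup_\pi P_\nu^\pi(\tau_A<\tau_B),\tag{P1}$$
which was studied through total rewards in [4]. The third allows visits to $B$ but limits their probability:
$$\sup_\pi P_\nu^\pi(\tau_A<\infty)\quad\text{s.t.}\quad P_\nu^\pi(\tau_B<\infty)\le\epsilon.\tag{P2}$$
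For finite models it is a multi-objective reachability problem in the sense of [6].

All three are handled by the main result of [3], its Theorem 9: if $A$ is closed under $\pi$, the long-run average of $\mathbf 1_A$ equals $P_x^\pi(\tau_A<\infty)$. (Statement numbers and comments on [3] refer to its arXiv version.) The proof there uses two lemmas to show that $P_x^\pi(X_t\in A)=P_x^\pi(\tau_A\le t)$. It then lets $t\to\infty$, and finally applies Cesàro's lemma. Omidi, Begum, Petrik and Yoon [9, Lemma 1] give a shorter version for absorbing sets in finite models, with the same two limit steps.

The reduction of reachability to average payoff is also familiar in stochastic games; see [1, Lemma 7.1]. The device closest to ours appears in work of Asadi, Chatterjee and Lurie [2] on partially observable MDPs. They bound an average reward along each path by $\min\{1,T/N\}$, for an absorption time $T$, and use dominated convergence. We therefore claim no priority for arguing path by path.

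The contributions of this note are as follows.

(i) We prove the main theorem of [3] at full strength by computing the $N$-step average exactly (Theorem 4). The proof needs no auxiliary lemma, no limit of the marginals and no Cesàro lemma, either in expectation or along paths. The theorem is elementary, so the saving is modest in absolute terms. The exact formula also shows that the averages increase to their limit, and gives the error.

(ii) We give short derivations of the applications in [3], assuming that $A$ is closed under some policy for Definition 1 and that $A$ is absorbing for (P2). Two statements must be amended. Describing $\Lambda_{A,p}$ as a level set requires a supremum to be attained. Policies for (P2) must be allowed to depend on time, as was first pointed out, to our knowledge, in [9].

Section 2 contains the model and the complete proof of the main theorem. Sections 3, 4 and 5 treat the three problems, and Section 6 treats finite models. Sections 7 and 8 give an example and some further directions.

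## 2 Markov control model and closed sets

### 2.1 Markov decision processes

The state space $\mathbb X$ and the action space $\mathbb U$ are countable. Each state $x$ has a nonempty set $\mathbb U(x)$ of feasible actions, and $Q(\cdot|x,u)$ is the law of the next state. A policy $\pi=\{\mu_t\}$ assigns to each history $h_t=(x_0,u_0,\dots,x_t)$ a distribution $\mu_t(\cdot|h_t)$ on $\mathbb U(x_t)$. We write $\Pi$ for the set of all policies and $\Pi_M$ for the Markovian ones, which depend only on $t$ and $x_t$. The random history $H_t=(X_0,U_0,\dots,X_t)$ has law
$$P_\nu^\pi(H_t=h_t)=\nu(x_0)\prod_{s<t}\mu_s(u_s|h_s)\,Q(x_{s+1}|x_s,u_s).\tag{1}$$
We write $x$ in place of $\nu=\delta_x$, and set $\tau_C=\inf\{t\ge0:X_t\in C\}$ with $\inf\emptyset=\infty$.

The next two standard facts are needed only in the applications. The second is due to Derman and Strauch [5].

**Lemma 2.** *(a) Changing the policy on histories that have visited $C$, or the kernel at states of $C$, does not change $P_\nu^\pi(\tau_C=t,\,X_t=y)$ for any $t$ and $y$.*

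*(b) For all $\pi$ and $\nu$, some $\pi'\in\Pi_M$ gives $(X_t,U_t)$ the same law as $\pi$ does, for every $t$.*

*Proof.* (a) If $x_0,\dots,x_{t-1}\notin C$, no factor of (1) changes.

(b) Put $\mu_t'(u|x)=P_\nu^\pi(U_t=u\mid X_t=x)$ where this is defined, and choose it arbitrarily elsewhere. If the laws of $X_t$ agree, then so do those of $(X_t,U_t)$, and hence those of $X_{t+1}$. ∎

### 2.2 Closed sets

**Definition 3** ([3, Definition 6]). A set $A$ is *closed under $\pi$* if $P_\nu^\pi(X_{t+1}\notin A\mid H_t=h_t)=0$ for every $\nu$, every $t$ and every history $h_t$ of positive probability that contains a state of $A$.

Summed over these histories, the definition reads
$$P_\nu^\pi(\tau_A\le t,\ X_{t+1}\notin A)=0\qquad(t\ge0).\tag{2}$$
We call $A$ *absorbing* if $Q(A|x,u)=1$ for all $x\in A$ and $u\in\mathbb U(x)$. By (1), an absorbing set is closed under every policy.

For the reward $\mathbf 1_A$, define
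$$v_N^\pi(\nu)=\frac1N\,E_\nu^\pi\Big[\sum_{t=0}^{N-1}\mathbf 1_A(X_t)\Big],\qquad v^\pi(\nu)=\limsup_{N\to\infty}v_N^\pi(\nu).$$
The case $\nu=\delta_x$ of the following result contains [3, Theorem 9].

**Theorem 4.** *Let $A$ be closed under $\pi\in\Pi$, and let $\nu$ be any initial distribution. Then*
$$v_N^\pi(\nu)=E_\nu^\pi\Big[\Big(1-\frac{\tau_A}{N}\Big)^{+}\Big]\ \uparrow\ P_\nu^\pi(\tau_A<\infty)\qquad(N\to\infty).$$
*In particular, $v^\pi(\nu)=P_\nu^\pi(\tau_A<\infty)$.*

*Proof.* The process is outside $A$ before time $\tau_A$. If $\tau_A<\infty$, it is in $A$ at time $\tau_A$ and, by (2), almost surely at every later time. So, almost surely,
$$\sum_{t=0}^{N-1}\mathbf 1_A(X_t)=(N-\tau_A)^+ .$$
Divide by $N$ and take expectations. Since $(1-\tau_A/N)^+$ increases to $\mathbf 1_{\{\tau_A<\infty\}}$, monotone convergence gives the limit. ∎

**Remark 5.** The proof uses only (2), so it applies to any discrete-time process with that property, on any measurable state space. It gives the exact error
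$$P_\nu^\pi(\tau_A<\infty)-v_N^\pi(\nu)=E_\nu^\pi\big[\min\{\tau_A/N,1\}\,\mathbf 1_{\{\tau_A<\infty\}}\big].$$
Its first two sentences also show that $P_\nu^\pi(X_t\in A)=P_\nu^\pi(\tau_A\le t)$, which tends to $P_\nu^\pi(\tau_A<\infty)$. Thus [3, Proposition 8] is a by-product of the proof rather than a step in it.

## 3 Domain of attraction

Let $\Pi_A$ be the set of policies under which $A$ is closed, and put $V^*(x)=\sup_{\pi\in\Pi_A}v^\pi(x)$.

**Corollary 6.** *Assume $\Pi_A\ne\emptyset$. Then*
$$V^*(x)=\sup_{\pi\in\Pi}v^\pi(x)=\sup_{\pi\in\Pi}P_x^\pi(\tau_A<\infty),\qquad \Lambda_A=\{V^*>0\},\qquad\Gamma_A=\{V^*=0\}.$$
*Moreover, $x\in\Lambda_{A,p}$ if and only if $v^\pi(x)\ge p$ for some $\pi\in\Pi_A$. Hence $\{V^*>p\}\subset\Lambda_{A,p}\subset\{V^*\ge p\}$, and the second inclusion is an equality if the supremum defining $V^*$ is attained at every state.*

*Proof.* Apply (2) with $t=0$ and $\nu=\delta_y$ to a policy in $\Pi_A$. This shows that each $y\in A$ has an action $u_y$ with $Q(A|y,u_y)=1$. Given $\pi\in\Pi$, let $\pi'$ play $u_y$ whenever the current state is $y\in A$, and follow $\pi$ otherwise. Then $\pi'\in\Pi_A$. The inclusion $\{X_t\in A\}\subset\{\tau_A<\infty\}$, Lemma 2(a), Theorem 4 and Remark 5 give, in this order,
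$$\max\{v^\pi(x),\ell^\pi(x)\}\le P_x^\pi(\tau_A<\infty)=P_x^{\pi'}(\tau_A<\infty)=v^{\pi'}(x)=\ell^{\pi'}(x).$$
Every assertion follows from this line. ∎

**Remark 7.** The equality $\Lambda_{A,p}=\{V^*\ge p\}$ in [3, Corollary 15] can fail without attainment. Suppose that at $x$ the action $n\in\{1,2,\dots\}$ leads to an absorbing target with probability $1-1/n$, and to an absorbing trap otherwise. Then $V^*(x)=1$ but $x\notin\Lambda_{A,1}$.

## 4 Reach-avoid problem

Let $A$ and $B$ be disjoint. Let $\widetilde Q$ be any kernel that agrees with $Q$ outside $A\cup B$ and makes both sets absorbing. Tildes refer to this kernel, and $\widetilde V(x)=\sup_{\pi\in\Pi_M}\widetilde v^\pi(x)$. The following is [3, Theorem 17].

**Theorem 8.** *For every initial distribution $\nu$,*
$$\sup_{\pi\in\Pi}P_\nu^\pi(\tau_A<\tau_B)=\sup_{\pi\in\Pi_M}\sum_x\nu(x)\widetilde v^\pi(x)=\sum_x\nu(x)\widetilde V(x).$$

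*Proof.* Use Lemma 2(a) with $C=A\cup B$, then the fact that $B$ is never left under $\widetilde Q$, and then Theorem 4:
$$P_\nu^\pi(\tau_A<\tau_B)=\widetilde P_\nu^\pi(\tau_A<\tau_B)=\widetilde P_\nu^\pi(\tau_A<\infty)=\widetilde v^\pi(\nu)=\sum_x\nu(x)\widetilde v^\pi(x).$$
By Lemma 2(b), $\widetilde v^\pi(\nu)$ has the same supremum over $\Pi$ and over $\Pi_M$. This proves the first equality. In the second, "$\le$" is clear. For "$\ge$", fix $\delta>0$. A policy in $\Pi$ may observe $X_0=x$ and then follow a policy $\pi_x$ with $\widetilde v^{\pi_x}(x)\ge\widetilde V(x)-\delta$. Its value is at least $\sum_x\nu(x)\widetilde V(x)-\delta$. ∎

## 5 Reach with hitting constraint

In this section and the next, $A$ is absorbing. In [3] the kernel is redefined to make it so. That can alter $P_\nu^\pi(\tau_B<\infty)$, so we state it as a hypothesis. For a general target one can first append the bit $\mathbf 1_{\{\tau_A\le t\}}$ to the state. The states with bit 1 then form an absorbing set with hitting time $\tau_A$, and the arguments below apply because they do not use disjointness.

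Following [3], we record visits to $B$ by setting $Z_t=(X_t,\mathbf 1_{\{\tau_B\le t\}})$. This is a controlled chain on $\mathbb X\times\{0,1\}$ with kernel
$$\widehat Q\big((y,\max\{i,\mathbf 1_B(y)\})\,\big|\,(x,i),u\big)=Q(y|x,u).$$
Let $\widehat\nu$ be the law of $Z_0$. Since $Z_t$ is a function of $H_t$, a policy for either model can be run in the other and generates the same process. The sets
$$\widehat A=A\times\{0,1\},\qquad\widehat B=\mathbb X\times\{1\}$$
are absorbing, and their hitting times are $\tau_A$ and $\tau_B$.

Let $\Pi_B$ be the set of policies that depend only on $t$ and $Z_t$. For $\lambda\ge0$, put
$$\mathcal L(\pi,\lambda)=P_\nu^\pi(\tau_A<\infty)+\lambda\big(\epsilon-P_\nu^\pi(\tau_B<\infty)\big).$$
The next result corresponds to [3, Theorems 20 and 21].

**Theorem 9.** *Let $A$ be absorbing. For every $\pi\in\Pi$ and $\lambda\ge0$,*
$$\mathcal L(\pi,\lambda)=\lambda\epsilon+\lim_{N\to\infty}\frac1N E_\nu^\pi\Big[\sum_{t=0}^{N-1}(\mathbf 1_{\widehat A}-\lambda\mathbf 1_{\widehat B})(Z_t)\Big].$$
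*Each $\pi\in\Pi$ has the same two hitting probabilities as some $\pi'\in\Pi_B$. If (P2) is feasible, its value is $\sup_{\pi\in\Pi_B}\inf_{\lambda\ge0}\mathcal L(\pi,\lambda)$, and any maximizer solves (P2).*

*Proof.* Apply Theorem 4 to $\widehat A$ and to $\widehat B$, and combine the two limits. Lemma 2(b), in the augmented model, gives $\pi'\in\Pi_B$ with the same marginals as $\pi$. It therefore has the same averages and, by Theorem 4, the same hitting probabilities. Finally, $\inf_{\lambda\ge0}\mathcal L(\pi,\lambda)$ equals $P_\nu^\pi(\tau_A<\infty)$ if $\pi$ is feasible, and $-\infty$ otherwise. ∎

In [3], the policies of $\Pi_B$ are defined from stationary policies of the augmented model. With that definition the last two assertions are false; see [9, Theorem 1] and Section 7.

## 6 Linear programming formulation: Finite case

Let $\mathbb X$ and $\mathbb U$ be finite. For a vector $\gamma$ indexed by the feasible pairs $(z,u)$ of the augmented model, write
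$$\bar\gamma(z)=\sum_u\gamma(z,u),\qquad \gamma\widehat Q(z)=\sum_{z',u}\gamma(z',u)\widehat Q(z|z',u),\qquad\gamma(C)=\sum_{z\in C}\bar\gamma(z).$$
Consider the polyhedron of Hordijk and Kallenberg [7],
$$F=\{(\alpha,\beta)\ge0:\ \bar\alpha=\alpha\widehat Q,\ \ \bar\alpha+\bar\beta=\widehat\nu+\beta\widehat Q\},$$
and the program of [3],
$$\max\ \alpha(\widehat A)\quad\text{s.t.}\quad(\alpha,\beta)\in F,\ \ \alpha(\widehat B)\le\epsilon.\tag{LP}$$

The following proposition is a special case of known results [7, 8], which are applied in the same way in [9]. Appendix A gives a direct proof.

**Proposition 10.** *If the model is finite and $A$ is absorbing, then*
$$\big\{\big(P_\nu^\pi(\tau_A<\infty),\,P_\nu^\pi(\tau_B<\infty)\big):\pi\in\Pi\big\}=\big\{\big(\alpha(\widehat A),\,\alpha(\widehat B)\big):(\alpha,\beta)\in F\big\}.$$

It yields [3, Theorem 23], with $\Pi_B$ as defined in Section 5.

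**Theorem 11.** *Let the model be finite and $A$ absorbing. Then (P2) is feasible if and only if (LP) is. In that case both have the value $\min_{\lambda\ge0}\max_{\pi\in\Pi}\mathcal L(\pi,\lambda)$, and every optimal solution of (LP) yields an optimal policy in $\Pi_B$. Otherwise $\inf_{\lambda\ge0}\max_{\pi\in\Pi}\mathcal L(\pi,\lambda)=-\infty$.*

*Proof.* By Proposition 10, the two problems are feasible together and have the same value, and
$$\max_\pi\mathcal L(\pi,\lambda)=\max_{(\alpha,\beta)\in F}\big[\alpha(\widehat A)+\lambda(\epsilon-\alpha(\widehat B))\big].$$
The maxima exist because the objective is linear and bounded on the nonempty polyhedron $F$.

We use linear programming duality [11, Chapter 7] in the following form. If $f,g$ are linear and $f$ has a finite maximum on $F\cap\{g\le\epsilon\}$, then that maximum equals $\min_{\lambda\ge0}\sup_F[f+\lambda(\epsilon-g)]$. This gives the value in the feasible case. The policy constructed in Appendix A from an optimal $(\alpha,\beta)$ attains it, and Theorem 9 replaces that policy by one in $\Pi_B$.

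In the infeasible case $\min_F\alpha(\widehat B)>\epsilon$, so the displayed maximum tends to $-\infty$ as $\lambda\to\infty$. ∎

## 7 Example

The following is a variant of [9, Example 1]. Take $\mathbb X=\{s,b,a\}$, $A=\{a\}$, $B=\{b\}$, $\nu=\delta_s$ and $\epsilon=1/2$. At $s$ the controller may wait or move to $b$. From $b$ the process moves to $a$ and stays there.

The two hitting probabilities coincide under every policy, so the value of (P2) is at most $1/2$. It is attained by tossing a fair coin once, and either moving immediately or waiting forever. Then $\tau_A$ equals $2$ or $\infty$ with equal probability, and Theorem 4 gives
$$v_N^\pi(s)=\tfrac12(1-2/N)^+\uparrow\tfrac12.$$
A stationary policy of the augmented model moves from $(s,0)$ with a fixed probability $q$. If $q>0$ it reaches $B$ almost surely and is infeasible. If $q=0$ it never reaches $A$. So stationary policies achieve only the value $0$.

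## 8 Future work

By Remark 5, the main theorem already holds on general state spaces. Extending the applications to that setting calls for measurable selections of policies, which we have not considered. We have also not studied when (P2) admits an optimal policy in countably infinite models.

## Appendix A. Proof of Proposition 10

**From a policy to a point of $F$.** Let $p_t$ be the law of $(Z_t,U_t)$ and put $\alpha_N=\frac1N\sum_{t<N}p_t$. Since $\bar p_0=\widehat\nu$ and $\bar p_{k+1}=p_k\widehat Q$, telescoping gives
$$\sum_{k<t}(\bar p_k-p_k\widehat Q)=\widehat\nu-\bar p_t .$$
This has two consequences. First, $\bar\alpha_N-\alpha_N\widehat Q=(\widehat\nu-\bar p_N)/N\to0$. Second, each $\widehat\nu-\bar p_t$, and hence $\widehat\nu-\bar\alpha_N$, lies in the convex cone
$$K=\{\bar\beta-\beta\widehat Q:\beta\ge0\}.$$
This cone is finitely generated and therefore closed. So any limit point $\alpha$ of $(\alpha_N)$ satisfies $(\alpha,\beta)\in F$ for some $\beta$. By Theorem 4, $\alpha(\widehat A)$ and $\alpha(\widehat B)$ are the two hitting probabilities.

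**From a point of $F$ to a policy.** We use a single random switch, an idea of Krass and Vrieze [8]. Let $(\alpha,\beta)\in F$ and $w=\bar\alpha+\bar\beta$. Summing $w=\widehat\nu+\beta\widehat Q$ over all states shows that $\alpha$ is a probability distribution. The controller has two phases.

- In the first phase, at state $z$, it plays $u$ and stays in that phase with probability $\beta(z,u)/w(z)$. It plays $u$ and switches with probability $\alpha(z,u)/w(z)$. Let $\sigma$ be the time of the switch.
- At times $t>\sigma$, it plays $u$ with probability $\alpha(z,u)/\bar\alpha(z)$.

If a denominator vanishes, it plays any feasible action and keeps its phase. By (1), the resulting histories have the same law as under the policy $\mu_t(u|h_t)=P(U_t=u\mid H_t=h_t)$.

Put $m_n(z)=\sum_{t<n}P(Z_t=z,\ \sigma\ge t)$. Then $m_0=0\le w$, and $m_n\le w$ implies
$$m_{n+1}(z)=\widehat\nu(z)+\sum_{z':\,w(z')>0}\sum_u\frac{m_n(z')}{w(z')}\,\beta(z',u)\,\widehat Q(z|z',u)\le\widehat\nu(z)+\beta\widehat Q(z)=w(z).$$
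So $m=\lim_n m_n$ satisfies $m\le w$. Hence $E(\sigma+1)=\sum_zm(z)<\infty$, and
$$P(Z_\sigma=z,\ U_\sigma=u)=\frac{m(z)}{w(z)}\,\alpha(z,u)\le\alpha(z,u),$$
where the middle term is read as $0$ if $w(z)=0$. Both outer terms are probability distributions in $(z,u)$, so they are equal.

Since $\alpha\widehat Q=\bar\alpha$, induction shows that $(Z_{\sigma+k},U_{\sigma+k})$ has law $\alpha$ for every $k\ge0$. For $C=\widehat A$ or $C=\widehat B$, both absorbing, it follows that
$$P(\tau_C\le\sigma+k)=P(Z_{\sigma+k}\in C)=\alpha(C).$$
Letting $k\to\infty$ gives $P(\tau_C<\infty)=\alpha(C)$. ∎
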